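# After the Kernel: Architectural Universality of Bilinear Training Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Littwin (2021) proved that, over any fixed training time, a wide network of any architecture in the NTK parametrization follows kernel gradient descent. If the kernel is singular on the training set, as it often is for an attention layer, kernel gradient descent stalls at a positive loss. We ask what the network does next. For every smooth Tensor Program we show that the outputs invisible to the kernel factor exactly through the scalars of the program. This factorization defines a finite-dimensional bilinear model and a constant $\sigma\ge0$. If $\sigma>0$, gradient flow at width $n$ leaves the plateau at time $\sqrt n\log n/(4\sigma)+O_P(\sqrt n)$ and follows the bilinear model, trained from infinitesimal initialization. If $\sigma=0$, the plateau lasts for time at least $n^{3/4-o(1)}$, and this exponent is optimal. On generic data, two attention heads escape in time $\Theta(\sqrt n\log n)$, while one head needs time $\Omega(n)$.

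## 1 Introduction

The Neural Tangent Kernel (NTK) theory of Jacot et al. (2018) says that the tangent kernel of a wide network has a deterministic limit $K$, and that training is kernel gradient descent with $K$. Yang (2020a) and Yang and Littwin (2021) showed that both statements are *architecturally universal*: they hold for every network expressible as a Tensor Program.

Their theorem makes no assumption on the rank of $K$. If the labels have a component $r$ in $\ker K$, it predicts that the square loss stalls at $\frac12|r|^2$. The last step of their proof (Appendix D.4.5) replaces each scalar of the program, such as an attention logit, by its limit. This is harmless at fixed time, but the network with constant scalars may express less than the original. So we ask:

> What does a wide network do with the part of the labels that its kernel cannot see? Is the answer architecturally universal too?

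**Our Contribution.** We prove three statements for all smooth architectures. Weight sharing and transposed weights are allowed, and no nondegeneracy is assumed.

- *Factorization* (Theorem 5.2). A combination of outputs has zero NTK if and only if it vanishes identically once the scalars are set to their limits. It is then exactly a sum of products of a scalar's fluctuation and an auxiliary network output.
- *Escape* (Theorem 5.4). If an explicit constant $\sigma$ is positive, training has a second infinite-width limit, in a window of length $\sqrt n$ around time $\sqrt n\log n/(4\sigma)$. This limit is gradient flow on a bilinear least-squares problem. Every neuron still moves by $o(1)$, yet test predictions can grow to order $n^{1/4}$.
- *Gap* (Theorem 5.5). If $\sigma=0$, the plateau lasts at least $n^{3/4-\varepsilon}$. Thus no architecture has a plateau of length $n^\alpha$ with $\frac12<\alpha<\frac34$, and both endpoint exponents occur.

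## 2 Background

**Setup and Notations.** The architecture, inputs $\xi_1,\dots,\xi_D$ and labels $y\in\mathbb R^D$ are fixed as $n\to\infty$. Let $f(w)\in\mathbb R^D$ be the outputs on the training set. We train by gradient flow,
$$\dot w_t=-\nabla L(w_t),\qquad L=\tfrac12|f-y|^2 .$$
By Cauchy–Schwarz,
$$\|w_t-w_0\|^2\le t\,L(w_0),\tag{1}$$
so the flow exists for all time. Write $f_t=f(w_t)$. Let $K\in\mathbb R^{D\times D}$ be the limiting NTK, let $P$ be the orthogonal projection onto $\mathcal N=\ker K$, and put $r=Py$. The kernel prediction is
$$f_t^{\rm ker}=y+e^{-Kt}(f_0-y).$$
We will see that $Pf_0\to0$, so its loss levels off at $\frac12|r|^2$.

**Previous Approaches vs Ours.** Guarantees for all time typically assume $K\succ0$ (Lee et al., 2019) or a Jacobian of locally constant rank (Chizat et al., 2019). Without such assumptions, Boix-Adserà and Littwin (2023) justify linearization for times small compared with the laziness parameter, here $\sqrt n$. They ask what happens beyond that. Our approach is to track finitely many functions of the weights in addition to the outputs. The tangent kernel of this larger family stays frozen, but the loss is not convex in it.

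## 3 Motivating Examples

This section is informal; Appendix A has the proofs.

**Key Idea.** If $\theta$ is a scalar of the network with limit $\mathring\theta$, then $s=\sqrt n(\theta-\mathring\theta)$ behaves like one more network output. It starts at order one, has a gradient of order one, and is nearly linear in the weights.

### 3.1 One Training Sequence

Take an attention head on scalar tokens, queried by the last token, with embeddings $u^Q,u^K,u^V\in\mathbb R^n$ and readout $v$. Put $\theta=u^Q\cdot u^K/n$ and $G=v\cdot u^V/\sqrt n$. On the sequence $(-1,1)$ the output is
$$f=\tanh(\theta)\,G\approx sG/\sqrt n ,$$
so $K=0$. With label $1$, gradient flow reads
$$\dot s\approx 2(1-f)G/\sqrt n,\qquad \dot G\approx2(1-f)s/\sqrt n .$$
This is a two-layer linear network. Its factors grow like $e^{2t/\sqrt n}$ from order $1$ to order $n^{1/4}$, so it fits the label at time $\sqrt n\log n/8$.

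On the test sequence $(1,1)$ the output is $G$. Kernel theory predicts that it never moves. In fact it ends near $\pm n^{1/4}$.

### 3.2 One Head or Two

Now train on many sequences. With one head, the kernel phase uses $G$ to regress on the mean token, and the training outputs then hold $G$ in place. One factor is pinned, so there is no exponential growth. With two heads only $G_1+G_2$ is pinned, and $G_1-G_2$ is free to grow.

**Summary.** In general we must find the factors, remove the directions pinned by the training outputs, and show that the factors stay nearly linear in the weights for a time that diverges with $n$.

## 4 Tensor Programs

Call a function *tame* if it is $C^\infty$ and it and each of its derivatives are polynomially bounded. The parameter $w$ consists of finitely many vectors in $\mathbb R^n$ and matrices in $\mathbb R^{n\times n}$. Each matrix is used after division by $\sqrt n$, and $W$ denotes the result. The entries of $w_0$ are iid $N(0,1)$, and all are trained.

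**Definition 4.1.** A *program* starts from the vector parameters and applies a finite list of instructions, which does not depend on $n$:

- *MatMul* forms $Wx$ or $W^\top x$.
- *Nonlin* forms the vector $\psi(x^1,\dots,x^k;\theta_1,\dots,\theta_l)$, coordinatewise.
- *Moment* forms the scalar $\frac1n\sum_\alpha\psi(x^1_\alpha,\dots,x^k_\alpha;\theta_1,\dots,\theta_l)$.

Here $\psi$ is tame and the arguments are earlier vectors and scalars. A *program vector* or *program scalar* is a function of $(n,w)$ computed by some program.

This is the language Netsor$\top^+$ with smooth nonlinearities. It covers convolution, recurrence, gating, normalization with a positive regularizer, and attention with logits $q\cdot k/n$ as in Yang and Littwin (2021). It does not cover ReLU. We use one result from this theory.

**Theorem 4.2** (Master Theorem; Yang, 2020b, Theorem E.15; Yang and Littwin, 2021, Theorem B.4). *At $w_0$, every program scalar $\theta$ converges almost surely to a constant $\mathring\theta$, given by an explicit recursion of Gaussian integrals.*

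**Observables.** An *observable* is a function $F=\sqrt n(\theta-\mathring\theta)$, where $\theta$ is a program scalar. Fix one vector parameter $v$. A *readout* is a function $v\cdot x/\sqrt n$, where the program for $x$ does not use $v$. Readouts are observables, since $v\cdot x/n\to0$.

For observables $F,F'$, the inner product $\langle\nabla F,\nabla F'\rangle$ is a program scalar (Lemma B.1). Hence there is a linear map $F\mapsto F^\sharp$ into a Hilbert space such that
$$\langle F^\sharp,F'^\sharp\rangle=\lim_{n\to\infty}\langle\nabla F(w_0),\nabla F'(w_0)\rangle .$$
If $s$ does not depend on $v$ and $G$ is a readout, then $s^\sharp\perp G^\sharp$, because $\langle\nabla s,\nabla G\rangle$ is odd in $v$.

## 5 Universality of Bilinear Dynamics

**Setup 5.1.** For each input $\xi$, the output $f(\xi)$ is a readout. Let $\theta_1,\dots,\theta_l$ be the scalars of a program, not using $v$, that computes the corresponding vectors $x(\xi_1),\dots,x(\xi_D)$. Put $s_j=\sqrt n(\theta_j-\mathring\theta_j)$.

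This includes Setup 5.2 of Yang and Littwin (2021) with tame nonlinearities, and $K_{ik}=\langle f(\xi_i)^\sharp,f(\xi_k)^\sharp\rangle$.

**Theorem 5.2** (Factorization). *Let $G=v\cdot x/\sqrt n$ be a readout, and let $s_j$ be the observables of the scalars in the program for $x$. The following are equivalent.*

1. $G^\sharp=0$.
2. $\|x(w_0)\|^2/n\to0$.
3. *With each scalar replaced by its limit, $x$ vanishes for all $n$ and $w$.*
4. *There are readouts $G_j$ such that $G=n^{-1/2}\sum_js_jG_j$ for all $n$ and $w$.*

Applying this along a basis of $\mathcal N$ gives $\mathcal N$-valued readouts $G_j$ with
$$Pf=n^{-1/2}\sum_js_jG_j.\tag{2}$$
Fix any such representation and put $g_j=r\cdot G_j$.

**Definition 5.3** (The bilinear model). Let $\mathcal V=\operatorname{span}\{f(\xi_i)^\sharp\}$, and let $\Pi$ be the projection onto $\mathcal V^\perp$. Put
$$\mathcal A=\operatorname{span}\{s_j^\sharp\},\qquad\mathcal B=\operatorname{span}\{\Pi(u\cdot G_j)^\sharp:u\in\mathcal N,\ j\le l\}.$$
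The spaces $\mathcal A,\mathcal B,\mathcal V$ are mutually orthogonal. For $X=(a,b)\in\mathcal X=\mathcal A\oplus\mathcal B$, define
$$M(X)=\sum_j\langle s_j^\sharp,a\rangle\langle G_j^\sharp,b\rangle\in\mathcal N,\qquad\mathcal L(X)=\tfrac12|r-M(X)|^2 .$$
Let $A$ be the Hessian of $r\cdot M$. Its spectrum is symmetric about zero. Let $\sigma=\|A\|$, and let $\mathcal X_\sigma$ be the eigenspace of $\sigma$.

Concretely, $\sigma^2$ is the largest eigenvalue of the product of the matrices $(\langle s_j^\sharp,s_k^\sharp\rangle)$ and $(\langle g_j^\sharp,\Pi g_k^\sharp\rangle)$. The Master Theorem computes both.

If $\sigma>0$ and $\eta\in\mathcal X_\sigma$, there is a unique solution $X_\eta$ of $X'=-\nabla\mathcal L(X)$ on $\mathbb R$ with $e^{-\sigma u}X_\eta(u)\to\eta$ as $u\to-\infty$ (Appendix C.2). We call it an *escape orbit*.

**Theorem 5.4** (Escape is architecturally universal). *Suppose $\sigma>0$, and put*
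$$t_n=\frac{\sqrt n\log n}{4\sigma},\qquad u=\frac{t-t_n}{\sqrt n}.$$
*There are random vectors $\eta_n\in\mathcal X_\sigma$ that converge in law to a Gaussian vector $\eta$ with nonsingular covariance, such that the following hold. For every $T$, uniformly over $0\le t\le t_n+T\sqrt n$:*

1. $f_t=f_t^{\rm ker}+M(X_{\eta_n}(u))+o_P(1)$.
2. *For every observable $F$, such as a test output, $n^{-1/4}F(w_t)=\langle F^\sharp,X_{\eta_n}(u)\rangle+o_P(1)$.*
3. *For every program vector $x$, there is $C$ with $\|x(w_t)-x(w_0)\|_\infty=O_P(n^{-1/4}\log^Cn)$.*

*Suppose also that $X_\eta(u)$ almost surely converges, as $u\to\infty$, to a point where $M=r$ and $DM$ is onto $\mathcal N$. Then 1–3 hold uniformly over all $t\ge0$, and $L(w_t)\to0$ as $t\to\infty$ with probability tending to one.*

**Theorem 5.5** (Gap). *If $\sigma=0$, then for every $\varepsilon>0$,*
$$\sup_{t\le n^{3/4-\varepsilon}}|f_t-f_t^{\rm ker}|=o_P(1).$$
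*There is an architecture with $\sigma=0$ and $|r|=1$ whose loss falls to $\frac18+o_P(1)$ by time $O(n^{3/4})$.*

**Corollary 5.6.** *Suppose $\sigma>0$.*

1. *For all small $\varepsilon>0$, the loss first reaches $\frac12|r|^2-\varepsilon$ at time $t_n+O_P(\sqrt n)$.*
2. *If $\sigma$ is simple, the limiting loss curve is deterministic up to the time shift $-\sigma^{-1}\log|\eta|$.*
3. *If $\dim\mathcal N=1$, the all-time conclusion of Theorem 5.4 holds, and the residual is learned along a logistic curve:*
$$M(X_\eta(u))=r\Big/\Big(1+\tfrac{2|r|^2}{\sigma|\eta|^2}e^{-2\sigma u}\Big).$$

### 5.1 Proof Sketch

In a program without scalars, each MatMul either repeats earlier ones exactly or adds fresh Gaussian noise. The limiting law of the fresh vectors therefore has full support, so a relation that holds in the limit holds identically. Divided differences in the scalars then give (2).

To fit $r$, the weights must travel a distance $n^{1/4}$. A displacement of this size can change the gradients by order one if it is concentrated on one neuron. We show that training never concentrates it. Up to a negligible error, the displacement stays in a finite-dimensional space built from program vectors at initialization.

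The outputs visible to $K$ equilibrate in time $O(1)$, which produces the projection $\Pi$. On the time scale $\sqrt n$, what remains is gradient flow of $\mathcal L$ with a random forcing of size $n^{-1/4}$.

## 6 Related Works

Agazzi et al. (2026) give rates for Gaussian-process limits of Tensor Programs. Mosig García (2026) gives rates for training over a fixed time, for architectures without scalars. Wen et al. (2026) prove a central limit theorem for programs whose matrix products all precede their scalars; Proposition B.4 removes this ordering for tame programs. Attention with logits $q\cdot k/\sqrt n$ has a different limit (Hron et al., 2020; Zhu and Li, 2026) and is not treated here.

The scale $n^{1/4}$ appears in Bai and Lee (2020), who suppress the linear term of a two-layer network by randomization so that the quadratic term dominates. Escape orbits and logarithmic plateaus are familiar from *small* initialization (Saxe et al., 2014; Li et al., 2021; Jacot et al., 2021), including in Transformers (Boix-Adserà et al., 2023). What is new here is that ordinary training from standard initialization reduces to such a model, for any architecture. He et al. (2025) found pairs of opposite attention heads in in-context regression, similar to the unstable direction in Section 3.2.

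Our proofs use Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011). Lemma B.3 adapts the core-set and rank-stability arguments of Yang (2020b). Writing divided differences as program lines is an idea of Yang and Littwin (2021).

## 7 Conclusion

A singular NTK need not mark the end of learning in a wide network. The scalars, which are negligible at fixed time, drive a second phase whose form is the same for every architecture with $\sigma>0$. We have treated gradient flow with square loss. Discrete SGD, and a classification of the later escapes when $\sigma=0$, remain open.

---

**Appendix organization.** Appendix A works out the examples. Appendix B proves the facts we need about programs. Appendix C proves the main results.

## A Additional Examples

By the product rule, $(\theta G)^\sharp=\mathring\theta\,G^\sharp$ for a readout $G$ and a program scalar $\theta$ not using $v$.

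In Section 3.1, $\|s^\sharp\|^2=\|G^\sharp\|^2=2$. So $M(a,b)=2ab$ and $\sigma=2$, and the nonzero escape orbits end at $a=b=\pm1/\sqrt2$. The claims there follow from Corollary 5.6 and Theorem 5.4.

### A.1 Multi-Head Attention

Let $\xi=(\xi^1,\dots,\xi^k)$ have tokens in $\mathbb R^d$, with empirical mean $\bar\xi$ and covariance $C(\xi)$. For parameters $U^Q_h,U^K_h,U^V_h\in\mathbb R^{n\times d}$, put $\Theta_h=(U^Q_h)^\top U^K_h/n$ and $V_h=(U^V_h)^\top v/\sqrt n$. The network is
$$f(\xi)=\sum_{h=1}^H\sum_{a=1}^k\operatorname{softmax}_a\big(\xi^{k\top}\Theta_h\xi^a\big)\,V_h\cdot\xi^a .$$
Assume that the $\bar\xi_i$ span $\mathbb R^d$. Define $\mathcal T:\mathbb R^d\to\mathbb R^d\otimes\mathbb R^d$ by $\mathcal Tb=\sum_ir_i\,\xi_i^k\otimes C(\xi_i)b$.

**Proposition A.1.** *Here $r$ is the residual of the linear regression of $y$ on the $\bar\xi_i$. If $H\ge2$, then $\sigma=2\|\mathcal T\|$. If $H=1$, then $L(w_t)\ge\frac12|r|^2-o_P(1)$ for every $t=o(n)$.*

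*Proof.* The images under $\sharp$ of the entries of all the $\sqrt n\,\Theta_h$ and $V_h$ are orthogonal, with squared norm $2$. Since $\Theta_h\to0$, we have $f(\xi)^\sharp=\sum_h\bar\xi\cdot V_h^\sharp$. Thus $K_{ij}=2H\bar\xi_i\cdot\bar\xi_j$, which identifies $r$.

The term of head $h$ that is linear in $\Theta_h$ is $\xi^{k\top}\Theta_hC(\xi)V_h$. Hence, in orthonormal coordinates, $r\cdot M=2\sum_h\langle a_h,\mathcal Tb_h\rangle$, and $b\perp\mathcal V$ means $\sum_hb_h=0$. For $H\ge2$ the maximum over unit $a,b$ is $2\|\mathcal T\|$, attained with $b_1=-b_2$.

For $H=1$ and $t=o(n)$, (1) gives $\Theta_1=o_P(1)$. So $f_t$ lies in the column space of a $D\times d$ matrix that converges to the matrix with rows $\bar\xi_i$. The latter has rank $d$, so the column spaces converge too. ∎

### A.2 A Plateau of Length $n^{3/4}$

We prove the second part of Theorem 5.5. Take vector parameters $b,v$, and put
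$$\theta=\mathbf 1\cdot b/n,\qquad p=v\cdot\mathbf 1/\sqrt n,\qquad G=v\cdot(b-\theta\mathbf 1)/\sqrt n .$$
Let $f=(p,\ \theta p+\theta^2G)$ and $y=(1,1)$. Then $K=\operatorname{diag}(1,0)$ and $r=(0,1)$. Since $(p+\theta G)^\sharp=p^\sharp\in\mathcal V$, we have $\sigma=0$.

The gradients of $p,\theta,G$ are exactly orthogonal. With $\rho=1-f(\xi_2)$ and $\nu=\|\nabla G\|^2$,
$$\dot p=1-p+\rho\theta,\qquad\dot\theta=\rho(p+2\theta G)/n,\qquad\dot G=\nu\rho\theta^2 .$$
By (1), uniformly on $[0,n^{0.9}]$ we have $\theta=o_P(1)$ and $\nu=2+o_P(1)$. Hence $p=1+o_P(1)$ on $[\log n,n^{0.9}]$.

Put $S=n^{1/4}\theta$ and $B=n^{-1/4}G$. At time $\log n$ both are $o_P(1)$, and $\rho=1+o_P(1)$. While $\rho\ge\frac12$, use the clock $du=n^{-3/4}\rho\,dt$, in which
$$S'=p+2SB,\qquad B'=\nu S^2 .$$
By continuous dependence, at some small fixed $u$ both $S$ and $B$ exceed a fixed $c>0$, with probability tending to one. From then on $z=\min(S,B)$ satisfies $z'\ge z^2$, and would blow up within clock time $1/c$. But the flow is global. So $\rho$ reaches $\frac12$ by time $O(n^{3/4})$, and the loss is then $\frac18+o_P(1)$. ∎

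## B Tensor Programs near Initialization

We write $a\lesssim b$ if $a\le b\log^Cn$ with probability tending to one, simultaneously for all values of the free variables. The constant $C$ depends only on the programs involved and on $\varepsilon$ below. We use the standard fact that $\|W\|_{\rm op}\le3$ at $w_0$ with probability tending to one.

### B.1 Gradients and Freezing

A *field* $Y(w)$ is a vector field on parameter space of the following form. Its component along each vector parameter is $z/\sqrt n$. Its component along each matrix parameter is a finite sum of terms $zz'^\top/n$. All the $z,z'$ are program vectors.

**Lemma B.1.** *The gradient of an observable is a field. The inner product of two fields is a program scalar.*

*Proof.* Given a scalar $\theta$, backpropagate $dx=n\,\partial\theta/\partial x$ for vectors and $d\theta'=\partial\theta/\partial\theta'$ for scalars.

- A line $z=Wx$ adds $W^\top dz$ to $dx$, and adds $dz\,x^\top/n$ to the matrix component of $\sqrt n\nabla\theta$. Transposes are symmetric.
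- A Nonlin line $z$ adds $dz\odot\partial_x\psi$ to $dx$, and $dz\cdot\partial_{\theta'}\psi/n$ to $d\theta'$.
- A Moment line $\theta''$ does the same with $d\theta''\mathbf 1$ in place of $dz$.

These are all program instructions, and a vector parameter $b$ has component $db/\sqrt n$. Inner products of fields are polynomials in scalars of the form $z\cdot z'/n$. ∎

The *frozen* version of a program replaces every scalar argument $\theta_j$ by the constant $\mathring\theta_j$. Denote its vectors and scalars by $x^{\rm fr}$ and $\theta_j^{\rm fr}$.

**Lemma B.2.** *For each vector $x$ and scalar $\theta_k$ of a program, there are program vectors $z_j$ and program scalars $\kappa_{kj}$, using no additional parameters, such that for all $n$ and $w$,*
$$x=x^{\rm fr}+\sum_j(\theta_j-\mathring\theta_j)z_j,\qquad\theta_k=\theta_k^{\rm fr}+\sum_{j<k}(\theta_j-\mathring\theta_j)\kappa_{kj}.$$
*Only scalars preceding the given line occur in the sums.*

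*Proof.* Induct on the lines. MatMul replaces $z_j$ by $Wz_j$ or $W^\top z_j$. For Nonlin and Moment, use
$$\psi(a)-\psi(a')=\sum_i(a_i-a_i')\int_0^1\partial_i\psi\big(a'+\lambda(a-a')\big)\,d\lambda .$$
Each integral is a tame function of $(a,a')$. ∎

### B.2 Initialization

**Lemma B.3.** *In a program with no scalar arguments:*

1. *The observables of its scalars, evaluated at $w_0$, converge jointly in law to a centered Gaussian vector.*
2. *Every vector satisfies $\|x(w_0)\|_\infty\lesssim1$.*
3. *If $\|x(w_0)\|^2/n\to0$, then $x=0$ for all $n$ and $w$.*

*Proof.* Line by line, we select *fresh* vectors $h^1,\dots,h^k$ of the program. On an enlarged probability space we also construct independent standard Gaussian vectors $\zeta^1,\dots,\zeta^k\in\mathbb R^n$. Write $\zeta_\alpha\in\mathbb R^k$ for their $\alpha$-th coordinates.

Call a random scalar $\omega$ *asymptotically linear* if
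$$\omega=\mathring\omega+\frac1n\sum_\alpha\chi(\zeta_\alpha)+o_P(n^{-1/2}),$$
where $\mathring\omega$ is constant and $\chi$ is polynomially bounded with Gaussian mean zero. This class is closed under functions that are smooth near the limit. It is also closed under $\omega\mapsto\frac1n\sum_\alpha\Phi(\zeta_\alpha;\omega)$ for tame $\Phi$. Both facts follow from Taylor expansion in $\omega$ and the law of large numbers.

We maintain three properties.

- (a) Every vector so far is a fixed tame coordinatewise function of the fresh vectors, for all $n$ and $w$.
- (b) At $w_0$, with probability tending to one, $(h^1_\alpha,\dots,h^k_\alpha)=\Phi(\zeta_\alpha;\omega)$ for all $\alpha$. Here $\Phi$ is tame and $\omega$ is a finite list of asymptotically linear scalars.
- (c) The law of $\Phi(\zeta_1;\mathring\omega)$ has full support in $\mathbb R^k$.

By (a) and (b), all moments are asymptotically linear, which gives 1. Since $\max_\alpha|\zeta_\alpha|\lesssim1$, they also give 2. For 3, let $x=\Psi(h^1,\dots,h^k)$ with $\Psi$ tame. Then $\|x\|^2/n\to\mathbb E\,\Psi(\Phi(\zeta_1;\mathring\omega))^2$. If this is zero, (c) and continuity force $\Psi\equiv0$.

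Initially the fresh vectors and the $\zeta^i$ are the vector parameters. Nonlin preserves (a)–(c). Consider a line $h=Wx$; the case of $W^\top$ is symmetric. Let the columns of $U$ be the inputs of the earlier fresh multiplications by $W$, and let $V$ be the same for $W^\top$. By the selection rule below, $U^\top U/n$ and $V^\top V/n$ have invertible limits. Put
$$a=(U^\top U)^{-1}U^\top x,\qquad x^\perp=x-Ua,\qquad\kappa^2=\|x^\perp\|^2/n .$$
Both $a$ and $\kappa^2$ are asymptotically linear.

If $\kappa\to0$, the argument for 3 gives $x=U\mathring a$ identically. Then $h=(WU)\mathring a$ identically, and we do not select $h$.

Otherwise we select $h$. By (a), each input so far is a function of the fresh vectors before it. So, given the fresh vectors and the $\zeta^i$, the matrix $W$ is Gaussian conditioned on the values of $WU$ and $W^\top V$. Let $P_V$ project onto the columns of $V$, and set
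$$\zeta^{k+1}=(I-P_V)Wx^\perp/\kappa+P_V\zeta'$$
with an auxiliary standard Gaussian $\zeta'$. (Set $\zeta^{k+1}=\zeta'$ on the event of vanishing probability where this is undefined.) Then $\zeta^{k+1}$ is standard Gaussian and independent of the past, and
$$h=(WU)a+V(V^\top V)^{-1}\big[(W^\top V)^\top x^\perp-\kappa V^\top\zeta^{k+1}\big]+\kappa\zeta^{k+1}.$$
The coefficients of the columns of $WU$ and $V$ are asymptotically linear, and so is $\kappa$, since $\mathring\kappa>0$. This gives (b). The new limiting coordinate is a function of the old Gaussians plus $\mathring\kappa\,\zeta_1^{k+1}$, which gives (c). ∎

**Proposition B.4.** *At $w_0$, any finite list of observables converges in law to a centered Gaussian vector, and every program vector satisfies $\|x\|_\infty\lesssim1$.*

*Proof.* Put everything in one program. Lemma B.2 and Theorem 4.2 give $\theta_k^{\rm fr}\to\mathring\theta_k$ and
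$$s_k=\sqrt n(\theta_k^{\rm fr}-\mathring\theta_k)+\sum_{j<k}\kappa_{kj}s_j,$$
where each $\kappa_{kj}$ converges to a constant. This system is triangular, so Lemma B.3 and Slutsky's theorem give the first claim.

In particular $|\theta_j-\mathring\theta_j|\lesssim n^{-1/2}$. We now get $\|x-x^{\rm fr}\|_2\lesssim1$ by induction on lines. MatMul preserves this bound. At a Nonlin line, the induction hypothesis and Lemma B.3 bound all arguments by a power of $\log n$. On that range, $\psi$ has Lipschitz constant $\lesssim1$. Hence $\|x\|_\infty\lesssim1$. ∎

### B.3 Stability along Training Paths

**Proposition B.5.** *Fix $\varepsilon\in(0,\frac12)$, finitely many fields $Y_i$, and a program containing their vectors. Consider any path from $w_0$ with $\dot w_t=\sum_i\varphi_i(t)Y_i(w_t)$, where the continuous controls $\varphi_i$ may depend on $w_0$. Put $R(t)=\int_0^t\sum_i|\varphi_i|$.*

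*If $R(t)\le n^{1/2-\varepsilon}$, then for every $w$ on the segment $[w_0,w_t]$ and every vector $x$ of the program,*
$$\|x(w)-x(w_0)\|_\infty\lesssim\frac{R(t)}{\sqrt n},\qquad\|Y_i(w)-Y_i(w_0)\|\lesssim\frac{\|w-w_0\|}{\sqrt n}.$$

*Proof.* Call $w$ *good* if every coordinate of every vector of the program, every scalar, and every $W$ in operator norm is within $1$ of its value at $w_0$.

**Step 1: a two-point bound.** For good $w,w'$,
$$\|x(w)-x(w')\|+\sqrt n\,|\theta(w)-\theta(w')|+\sqrt n\,\|Y_i(w)-Y_i(w')\|\lesssim\|w-w'\|.\tag{3}$$
This follows by induction on lines. For MatMul, use $\|W-W'\|_{\rm op}\le\|w-w'\|/\sqrt n$ and $\|x\|\lesssim\sqrt n$. For Nonlin and Moment, all arguments are $\lesssim1$ by Proposition B.4. The bound for fields follows from their form.

The same induction proves (3) when $w$ is good and $\|w-w'\|\le1$, since it then bounds the arguments at $w'$ as it proceeds.

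**Step 2: expansion along fields.** Fix an integer $k\ge1/\varepsilon$ and any finite list of fields $Z_a$. For $|\gamma|:=\max_a|\gamma_a|\le n^{-\varepsilon}$, put $w(\gamma)=w_0+\sqrt n\sum_a\gamma_aZ_a(w_0)$. We claim that there are program vectors $x_\beta$ and scalars $\theta_\beta$, indexed by multi-indices, with
$$\Big\|x(w(\gamma))-\sum_{|\beta|<k}\gamma^\beta x_\beta(w_0)\Big\|\lesssim\sqrt n|\gamma|^k,\qquad\Big|\theta(w(\gamma))-\sum_{|\beta|<k}\gamma^\beta\theta_\beta(w_0)\Big|\lesssim|\gamma|^k .$$

Again induct on lines. Vector parameters are affine in $\gamma$. Each $W$ changes by a sum of terms $\gamma_azz'^\top/n$, so MatMul produces the coefficients $Wx_\beta$ and $z\,(z'\cdot x_\beta/n)$. Terms of degree $k$ go into the remainder.

At a Nonlin or Moment line, the polynomial parts have coordinates $\lesssim1$ by Proposition B.4, and the remainders are $o(1)$. We may therefore drop the remainders at the stated cost, and then Taylor expand each coordinate in $\gamma$. The coefficients are tame functions of the $x_\beta$ and $\theta_\beta$. This proves the claim.

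Since $\sqrt n|\gamma|^k\le|\gamma|$, every quantity in the definition of goodness changes by $\lesssim|\gamma|$. In particular $w(\gamma)$ is good. Also, there are fields $Y_{i,\beta}$ with
$$\Big\|Y_i(w(\gamma))-\sum_{|\beta|<k}\gamma^\beta Y_{i,\beta}(w_0)\Big\|\lesssim|\gamma|^k.\tag{4}$$

**Step 3: Picard iteration.** Put $\varrho=R(t)/\sqrt n\le n^{-\varepsilon}$, and suppose $w_s$ is good for all $s\le t$. We show that for $j=0,\dots,k$ there is a finite list of fields, independent of the path, such that for $s\le t$,
$$w_s=w(\gamma(s))+E(s),\qquad|\gamma(s)|\le\varrho,\qquad\|E(s)\|\lesssim\sqrt n\,\varrho^{j+1}.$$
For $j=0$ take the empty list, since $\|Y_i(w_s)\|\lesssim1$. Given the statement for $j<k$, (3) and (4) yield
$$\Big\|Y_i(w_s)-\sum_\beta\gamma(s)^\beta Y_{i,\beta}(w_0)\Big\|\lesssim\varrho^{j+1}.$$
Multiply by $\varphi_i$, sum and integrate. This gives the statement for $j+1$, with the list $(Y_{i,\beta})$ and coefficients $n^{-1/2}\int_0^s\varphi_i\gamma^\beta$.

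For $j=k$ we have $\|E\|\lesssim\varrho/\sqrt n$. Each point of $[w_0,w_t]$ has the form $w(\lambda\gamma)+\lambda E$ with $\lambda\in[0,1]$. By Steps 1 and 2, the quantities defining goodness have changed there by $\lesssim\varrho=o(1)$. By continuity, goodness cannot fail while $R\le n^{1/2-\varepsilon}$. This proves the first bound, and (3) gives the second. ∎

## C Proof of Main Results

### C.1 Proof of Theorem 5.2

1⇒2 holds because $\|\nabla_vG\|^2=\|x\|^2/n$.

For 2⇒3, Lemma B.2 and Theorem 4.2 give $\|x^{\rm fr}\|^2/n\to0$, so $x^{\rm fr}\equiv0$ by Lemma B.3.

For 3⇒4, take $G_j=v\cdot z_j/\sqrt n$ in Lemma B.2.

For 4⇒1, use the product rule: $s_j$, $G_j$ and their gradients are $O_P(1)$ at $w_0$. ∎

### C.2 Escape Orbits

We have $-\nabla\mathcal L(X)=AX-J(X)$, where $J(X)=DM(X)^\top M(X)$ is homogeneous of degree three and
$$\langle X,J(X)\rangle=2|M(X)|^2\ge0.\tag{5}$$
Let $\sigma>0$. By variation of constants, the escape orbits with direction $\eta$ are the solutions of
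$$X(u)=e^{\sigma u}\eta-\int_{-\infty}^ue^{(u-u')A}J(X(u'))\,du'\tag{6}$$
that are $O(e^{\sigma u})$. For $u_0$ sufficiently negative, the right side is a contraction on a ball for the norm $\sup_{u\le u_0}e^{-\sigma u}|X(u)|$. This gives existence, uniqueness and continuity in $\eta$. By (5), the solution is global and $|X_\eta(u)|\le|\eta|e^{\sigma u}$.

### C.3 The Reduced Equation

Fix $\varepsilon\in(0,\frac14)$. We work on an event of probability arbitrarily close to one, on which the finitely many tight quantities below are bounded. Constants may depend on this event. The symbol $\delta$ denotes $n^{-1/4}\log^Cn$, where $C$ may increase finitely many times.

Let $p$, $y_+$ and $K_+\succ0$ be the parts of $f$, $y$ and $K$ in $\mathcal N^\perp$, in orthonormal coordinates. Put $q=y_+-p$ and $\rho=r-Pf$. Both are bounded, because the loss decreases.

Let $\mathcal F$ list the coordinates of $p$, the $s_j$, the coordinates of the $G_j$, and any further observable of interest. By (2), $\dot w=\sum_{F\in\mathcal F}\varphi_F\nabla F$, with
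$$\varphi_p=q,\qquad\varphi_{s_j}=\rho\cdot G_j/\sqrt n,\qquad\varphi_{G_j}=s_j\rho/\sqrt n,\tag{7}$$
and zero control for the further observable.

**Linearizing the factors.** The Gram matrix of the $\nabla F(w_0)$ is within $O(n^{-1/2})$ of its limit, by Lemma B.1 and Proposition B.4. Their square roots therefore differ by $O(n^{-1/4})$. By polar decomposition, we can embed $\operatorname{span}\{F^\sharp:F\in\mathcal F\}$ isometrically in parameter space so that $\nabla F(w_0)=F^\sharp+O(n^{-1/4})$.

Put $\Delta=w_t-w_0$ and $m(t)=1+\sup_{s\le t}\|w_s-w_0\|$. We work on the maximal time interval on which
$$R(t)\le n^{1/2-\varepsilon},\qquad m(t)\le n^{1/4}\log n.\tag{8}$$
There, Proposition B.5 gives
$$\nabla F(w_t)=F^\sharp+O(\delta),\qquad F(w_t)=F(w_0)+\langle F^\sharp,\Delta\rangle+O(\delta m).\tag{9}$$

**The fast variables.** By (9), $F=O(m)$, so all controls other than $q$ are $O(m/\sqrt n)$. Hence
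$$\dot q=-(K_++O(\delta))q+O(m/\sqrt n).$$
Since $m$ is nondecreasing, there is $\kappa>0$ with
$$|\varphi|=O(e^{-\kappa t}+m/\sqrt n),\qquad q_t=e^{-K_+t}q_0+O(\delta).\tag{10}$$

**The slow variables.** Extend $\Pi$ to the projection onto $\mathcal V^\perp$ in parameter space, and put $X=\Pi\Delta$. Extend $M$, $A$ and $J$ by first projecting onto $\mathcal X$. Since $p$ is bounded, (9) shows that $\Delta-X=O(1+\delta m)$. Thus
$$m\le C\big(1+\sup_{s\le t}|X|\big).$$

Write $F^\sharp=\Pi F^\sharp+\lambda_F\cdot p^\sharp$, and put $F^*=F(w_0)+\lambda_F\cdot q_0$. Applying (9) to $F-\lambda_F\cdot p$ and using (10), we get
$$F(w_t)=F^*+\langle F^\sharp,X\rangle+O(\delta m+e^{-\kappa t}).\tag{11}$$
With (2) and (8), this gives $Pf_t=M(X)/\sqrt n+O(\delta)$. Together with (10),
$$f_t=f_t^{\rm ker}+M(X)/\sqrt n+O(\delta).\tag{12}$$

Let $\tau=t/\sqrt n$. Since $\Pi p^\sharp=0$, equations (7), (9) and (10) give
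$$\frac{dX}{d\tau}=\sum_j\big[(\rho\cdot G_j)\,s_j^\sharp+s_j\,\Pi(\rho\cdot G_j^\sharp)\big]+O(\delta m+\delta\sqrt n\,e^{-\kappa t}).$$
Insert (11) for the values of $s_j$ and $G_j$. The terms containing $X$ add up to $DM(X)^\top\rho$, where $\rho=r-M(X)/\sqrt n+O(\delta)$. In the terms containing $F^*$ we may replace $\rho$ by $r$, since $\rho-r=O(m^2/\sqrt n)=O(\delta m)$. We obtain
$$\frac{dX}{d\tau}=AX+c-\frac{J(X)}{\sqrt n}+O(\delta m+\delta\sqrt n\,e^{-\kappa t}),\qquad X(0)=0,\tag{13}$$
where
$$c=\sum_j\big[g_j^*\,s_j^\sharp+s_j^*\,\Pi g_j^\sharp\big]\in\mathcal X .$$

The last error term in (13) has $\tau$-integral $O(\delta)$. By (5), the cubic term cannot increase $|X|$. So $\bar m=1+\sup|X|$ satisfies
$$\bar m(\tau)\le C(1+\tau)+(\sigma+C\delta)\int_0^\tau\bar m .$$
For $\tau\le1/\delta$, Grönwall's inequality and (10) give
$$m\le\begin{cases}C(1+\tau),&\sigma=0,\\ Ce^{\sigma\tau},&\sigma>0,\end{cases}\qquad R\le C+C\int_0^\tau m.\tag{14}$$

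### C.4 Proof of Theorem 5.5

Let $\sigma=0$ and $\tau\le n^{1/4-\varepsilon}$. By (14), $m=O(n^{1/4-\varepsilon})$ and $R=O(n^{1/2-2\varepsilon})$. So (8) holds throughout, and $M(X)/\sqrt n=O(n^{-2\varepsilon})$. Now use (12). Sharpness was proved in Appendix A.2. ∎

### C.5 Proof of Theorem 5.4

Let $\tau_n=t_n/\sqrt n$, so that $u=\tau-\tau_n$ and $n^{-1/4}e^{\sigma\tau}=e^{\sigma u}$. For $u\le T$, (14) gives $m,R=O(n^{1/4})$. So (8) holds throughout, and Proposition B.5 gives statement 3.

**The orbit.** Put $\bar X=n^{-1/4}X$, so that $|\bar X(u)|\le Ce^{\sigma u}$. Let $\eta_n$ be the projection of $c/\sigma$ onto $\mathcal X_\sigma$. Choose $\sigma'\in(0,\sigma)$ larger than every other eigenvalue of $A$. Then
$$n^{-1/4}\int_0^\tau e^{sA}c\,ds=e^{\sigma u}\eta_n+O(n^{-1/4}e^{\sigma'\tau})=e^{\sigma u}\eta_n+o(1).$$
Apply variation of constants to (13). Its error terms contribute $O(\delta\log n)$ to $\bar X$. Hence, uniformly for $-\tau_n\le u\le T$,
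$$\bar X(u)=e^{\sigma u}\eta_n-\int_{-\tau_n}^ue^{(u-u')A}J(\bar X(u'))\,du'+o(1).$$
Subtract (6) for $X_{\eta_n}$, in which the integral over $(-\infty,-\tau_n]$ is $O(n^{-1/2})$. On the ball of radius $Ce^{\sigma u'}$, the map $J$ has Lipschitz constant $O(e^{2\sigma u'})$. So $d=|\bar X-X_{\eta_n}|$ satisfies
$$d(u)\le o(1)+C\int_{-\tau_n}^ue^{\sigma u'}d(u')\,du'.$$
As $e^{\sigma u'}$ is integrable on $(-\infty,T]$, Grönwall's inequality gives $\sup d=o(1)$. Statements 1 and 2 follow from (12) and (11).

**The law of $\eta$.** The vector $\eta_n$ is a fixed affine function of observables at $w_0$. By Proposition B.4, it has a Gaussian limit $\eta$.

Let $0\ne(a,b)\in\mathcal X_\sigma$. The eigenvalue equation reads
$$\sum_j\langle s_j^\sharp,a\rangle\,\Pi g_j^\sharp=\sigma b,\qquad\sum_j\langle g_j^\sharp,b\rangle\,s_j^\sharp=\sigma a,$$
so $b\ne0$. Consider the readout
$$G=\sum_j\langle s_j^\sharp,a\rangle\,(g_j-\lambda_{g_j}\cdot p).$$
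It has $G^\sharp=\sigma b\neq0$. By Theorem 5.2, conditionally on the parameters other than $v$, $G(w_0)$ is Gaussian with a variance that has a positive limit.

Since $\lambda_{s_j}=0$, the difference $\langle c,(a,b)\rangle-G(w_0)$ does not depend on $v$. Hence $\langle\eta,(a,b)\rangle$ is not constant, and the covariance of $\eta$ is nonsingular.

**Infinite time.** Fix $\eta^0$ whose orbit converges to a point $X_\infty$ where $M=r$ and $DM$ is onto. Suppose that (8) holds and $|\bar X-X_\infty|\le\beta$. With $\rho'=n^{-1/4}\rho$, equations (7), (9) and (11) give
$$\dot w=q\cdot p^\sharp+\sum_j\big[(\rho'\cdot\langle G_j^\sharp,\bar X\rangle)\,s_j^\sharp+\langle s_j^\sharp,\bar X\rangle\,\rho'\cdot G_j^\sharp\big]+o(|q|+|\rho'|).$$
The main term is linear in $(q,\rho')$, and its image under $\Pi$ is $DM(\bar X)^\top\rho'$. Since also $K_+\succ0$, this linear map is uniformly injective for small $\beta$. Therefore
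$$|\varphi|\le C\|\dot w\|,\qquad\sqrt L\le Cn^{1/4}\|\dot w\|,$$
where $C$ does not depend on $\beta$ or $T$.

Because $\dot L=-\|\dot w\|^2$, the loss decays exponentially in this region, and $\|\dot w\|\le-2Cn^{1/4}\frac{d}{dt}\sqrt L$. So after any time $t_1$, while the path stays in the region, its length and $R$ increase by at most $O(n^{1/4}\sqrt{L(w_{t_1})})$. Likewise, a flow line of $\mathcal L$ in this ball has remaining length $O(\sqrt{\mathcal L})$.

Choose $T$ large and an open neighborhood of $\eta^0$ so small that, for all its points $\eta'$, both $|X_{\eta'}(T)-X_\infty|$ and $\sqrt{\mathcal L(X_{\eta'}(T))}$ are much smaller than $\beta$. Take $t_1=t_n+T\sqrt n$. If $\eta_n$ lies in this neighborhood, the finite-$T$ result and the length bounds keep both $\bar X$ and $X_{\eta_n}$ within $\beta$ of $X_\infty$ forever. Moreover $m,R=O(n^{1/4})$, so (8) persists, and $L\to0$.

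Under the stated hypothesis, finitely many such neighborhoods carry all but an arbitrarily small part of the law of $\eta$, and the radii $\beta$ can be taken arbitrarily small. Since $\eta_n\to\eta$ in law, statements 1–3 hold for all time. ∎

### C.6 Proof of Corollary 5.6

By uniqueness, $X_{-\eta}=-X_\eta$, and $X_{\lambda\eta}(u)=X_\eta(u+\sigma^{-1}\log\lambda)$ for $\lambda>0$. This gives part 2.

For unit $\eta$, (6) gives, uniformly as $u\to-\infty$,
$$\mathcal L(X_\eta(u))=\tfrac12|r|^2-\tfrac\sigma2e^{2\sigma u}+O(e^{4\sigma u}).$$
Since $\eta$ is a nonsingular Gaussian, $\log|\eta_n|$ is tight. Part 1 now follows from Theorem 5.4.

If $\dim\mathcal N=1$, write $M=\mu r$. The flow becomes $X'=(1-\mu)AX$, so $X_\eta$ stays on the ray through $\eta$, and $\mu'=2\sigma\mu(1-\mu)$. As $u\to-\infty$ we have $\mu\sim\sigma|\eta|^2e^{2\sigma u}/(2|r|^2)$, which gives the formula. At the limit point, $DM(X)X=2r\ne0$, so $DM$ is onto. This proves part 3. ∎
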